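\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\usepackage[margin=2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\sv}{\mathbf{s}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\nn}{\mathbf{n}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\HH}{\mathcal{H}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Hidden convexity and a sharp threshold for traps\\ in the control of an open qubit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quantum control protocols are mostly found by local methods, so it is important to know when a locally optimal protocol is the best one. We study this question for a qubit that obeys the Bloch equation with relaxation times $T_1$, $T_2$, nonzero transition frequency and equilibrium polarization $M>0$. It is driven by one unbounded transverse field, and impulses are allowed. We show that this problem is convex in disguise: when a state is represented by its purity and its Bloch component along the field, the closure of the set of trajectories of a given duration is convex. We deduce that time-optimal trajectories are unique for all pairs of states if and only if $T_2\ge 2T_1/(2+M)$. For a qubit starting at equilibrium and $T_2\ge\frac23T_1$, every local maximum of a final mean value or fidelity is global, whatever the target and the duration. The constant $\frac23$ is sharp: below it, relaxation creates traps at short durations.
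\end{abstract}

\section{Introduction}

Preparing a prescribed state of a two-level system quickly and accurately is a basic operation in quantum computation and in magnetic resonance. A protocol for it is usually obtained either from the Pontryagin maximum principle (PMP) or by improving a trial pulse until no small change helps. Neither method certifies its output. The PMP may have many solutions, and a local search may end in a \emph{trap}, that is, in a local optimum which is not global.

For a closed qubit, Pechen and Il'in proved that there are no traps when the duration is long enough~\cite{PI}, and they treated a range of initial and target states at short durations~\cite{PI2}. Bounds on the amplitude can create traps~\cite{ZS}. For an open qubit, absence of traps is known in the kinematic setting, where every Kraus map is available as a control~\cite{PPWR}. Landscapes generated by a master equation were explored numerically~\cite{PP}. Time-optimal control of a dissipative qubit was studied by geometric methods for one resonant field~\cite{SKJ,Lapert}, for two fields~\cite{BCS}, for one bounded field with a drift~\cite{LSW}, and for arbitrarily fast unitary control~\cite{Malvetti}. For general systems, convex relaxations give bounds on fidelities and times, which need not be attained~\cite{ZKPM,NB}.

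We consider a qubit $\rho=\frac12(\mathbb I+x\sigma_x+y\sigma_y+z\sigma_z)$ with Hamiltonian $\frac12\omega\sigma_z+\frac12u(t)\sigma_x$, where $u(t)\in\R$ is the control. With thermal relaxation and dephasing, its master equation is the Bloch equation
\begin{equation}
\label{eq:bloch}
\dot x=-\omega y-\Gamma x,\qquad
\dot y=\omega x-\Gamma y-uz,\qquad
\dot z=\gamma(M-z)+uy.
\end{equation}
Here $\gamma=1/T_1$ and $\Gamma=1/T_2$. Throughout the paper
\[
\omega>0,\qquad \gamma>0,\qquad \Gamma\ge\gamma/2,\qquad 0<M\le1.
\]
The third inequality expresses complete positivity. The answers will depend on one number,
\[
k=\frac{2(\Gamma-\gamma)}{\gamma M}.
\]

Our starting point is the work of Lokutsievskiy, Pechen and Zelikin~\cite{LPZ} on amplitude damping at zero temperature, where $\Gamma=\gamma/2$, $M=1$ and $k=-1$. Using the reduction to a planar system from~\cite{LP}, they proved that a time-optimal control exists and is analytic between an initial and a final impulse. The boundary of the set reachable in unlimited time was later found for the same model in~\cite{ALP}. A key step in~\cite{LPZ} is the observation that the velocities of the planar system at any one point form a convex curve.

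We ask whether the problem is convex \emph{as a whole}: can two trajectories, passing through different states, be averaged to give a third? They can, up to approximation, if the purity is used as a coordinate. More precisely, we prove the following.
\begin{itemize}
\item In the coordinates $(x,\tr\rho^2)$, the uniform limits of trajectories are the solutions of one explicit convex inequality. Hence the closure of the set reachable at a given time is convex (Theorem~\ref{thm:convex}).

\item If $k\le1$, every feasible state transfer has exactly one time-optimal trajectory. If $k>1$, some transfers have more than one (Theorem~\ref{thm:unique}).

\item Suppose that the initial or the final state can be held at rest, as the equilibrium and the maximally mixed state can. Then a trajectory is time-optimal if and only if it satisfies the PMP, never pauses, and does not meet the $x$-axis at an interior time (Theorem~\ref{thm:sufficient}).

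\item Let $M\le\mu\le1$. If $|k|\mu\le1$ and the initial Bloch vector has length at most $\mu$, there are no traps, at any duration, for mean values of observables, fidelity, Hilbert--Schmidt distance or purity. If $|k|\mu>1$, traps occur at short durations for an initial vector of length $\mu$ (Theorem~\ref{thm:traps}).
\end{itemize}

For a start at equilibrium one takes $\mu=M$, and the last condition becomes $T_2\ge\frac23T_1$ at every temperature. The model of~\cite{LPZ} has unique time-optimal trajectories and no traps from any initial state, but it lies exactly on the threshold for traps.

Several tools are borrowed. Passing from the field to the pulse area is Goh's transformation~\cite{Goh}. Our increment formula uses a verification function in the sense of Krotov~\cite{Krotov}. The convexity is akin to the hidden convexity of quadratic optimization on a sphere~\cite{BT}. The plane $z=-1/k$, whose position decides both thresholds, is the singular or ``magic'' plane known from resonant control~\cite{Lapert}.

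\section{Open qubit under impulse control}

Write~\eqref{eq:bloch} as $\dot\rr=f(\rr)+uJ\rr$, where $\rr=(x,y,z)$ and $J\rr=(0,-z,y)$. The control generates the rotations $Q_\theta=e^{\theta J}$ about the $x$-axis, which we call \emph{the axis}. Put
\[
w=\tfrac12|\rr|^2=\tr\rho^2-\tfrac12,\qquad R=\sqrt{y^2+z^2}=\sqrt{2w-x^2},\qquad \Pi(\rr)=(x,w).
\]
The fibres of the projection $\Pi$ are the orbits of these rotations. The derivatives of $x$ and $w$ do not contain $u$:
\begin{equation}
\label{eq:xw}
\dot x=-\omega y-\Gamma x,\qquad
\dot w=\gamma z(M-z)-\Gamma(x^2+y^2)=g(z)-2\Gamma w,
\end{equation}
where
\[
g(z)=\gamma M\big(z+\tfrac12kz^2\big).
\]

Optimal fields generally contain impulses~\cite{LPZ}, so we describe a field by its area. A \emph{control} is a pair $(\Theta,\vartheta)\in L_\infty(0,T)\times\R$. Put $f_\theta(\sv)=Q_{-\theta}f(Q_\theta\sv)$. The \emph{trajectory} $\rr(t)$ from $\rr^0$ and its final state $\rr^T$ are defined by
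\begin{equation}
\label{eq:frame}
\dot\sv=f_{\Theta(t)}(\sv),\qquad \sv(0)=\rr^0,\qquad
\rr(t)=Q_{\Theta(t)}\sv(t),\qquad \rr^T=Q_\vartheta\sv(T).
\end{equation}
Trajectories that agree almost everywhere are identified. A field $u\in L_1$ corresponds to $\Theta(t)=\int_0^tu$ and $\vartheta=\int_0^Tu$, and an impulse is a jump of the area. Fields $u\in L_1$ approximate every control in $L_1\times\R$, so they give the same closures of reachable sets. The \emph{projection} $\xi=\Pi(\sv)=\Pi(\rr)$ of a trajectory is Lipschitz and satisfies~\eqref{eq:xw}.

A \emph{relaxed trajectory} solves $\dot\sv=\langle f_\theta(\sv)\rangle$. The brackets denote a convex combination over at most four angles, with angles and weights measurable in $t$. We use two standard facts~\cite[Chapters 8 and 10]{AS}. For fixed $\rr^0$ and $T$, the relaxed curves $\sv(\cdot)$ form a compact set in the uniform norm, and the solutions of~\eqref{eq:frame} are dense in it. In particular, a state reachable by a relaxed trajectory is reachable by a fastest relaxed trajectory.

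For a vector $\sv$ we write $s_\perp=s_y+is_z$, so that $Q_\theta$ multiplies $s_\perp$ by $e^{i\theta}$. Then
\begin{equation}
\label{eq:sperp}
\dot s_\perp=\langle e^{-i\theta}\rangle(\omega x+i\gamma M)+O(R).
\end{equation}
Since $\dot s_\perp=0$ a.e.\ on $\{R=0\}$ and $M\ne0$, a non-relaxed trajectory spends zero time on the axis.

\begin{remark}
\label{rm:ball}
Let $M\le\mu\le1$. From~\eqref{eq:xw} and $\Gamma\ge\gamma/2$ we get
\[
\frac{d}{dt}\Big[e^{\gamma t}(\mu^2-2w)\Big]\ge\gamma e^{\gamma t}\big[\mu^2-M^2+(z-M)^2\big].
\]
So the ball $|\rr|\le\mu$ is invariant, for relaxed trajectories too. A trajectory that starts in this ball can lie on its boundary at a time $t_0>0$ only if $\mu=M$ and $\rr=M\ee_z$ on $[0,t_0]$.
\end{remark}

\section{Convex auxiliary problem in the purity coordinate}

The function $g$ is strictly increasing on $\{z:1+kz\ge0\}$ and takes all its values there. Let $Z$ be the inverse of this branch, defined on $g(\R)$. Then
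\begin{equation}
\label{eq:branch}
|Z(g(z))|\le|z|,\quad\text{with equality if and only if }1+kz\ge0.
\end{equation}
The derivative of $Z^2$ equals $2Z/\big(\gamma M(1+kZ)\big)$, which is strictly increasing. Hence $Z^2$ is strictly convex. For $\xi=(x,w)$ define
\begin{equation}
\label{eq:L}
L(\xi,\dot\xi)=x^2+\frac{(\dot x+\Gamma x)^2}{\omega^2}+Z^2(\dot w+2\Gamma w)-2w,
\end{equation}
with $L=+\infty$ when the argument of $Z$ is outside $g(\R)$. This function is jointly convex in $(\xi,\dot\xi)$.

\begin{theorem}
\label{thm:convex}
Let $\xi$ be a Lipschitz curve on $[0,T]$ with $\xi(0)=\Pi(\rr^0)$.
\begin{enumerate}
\item The curve $\xi$ is the projection of a relaxed trajectory from $\rr^0$ if and only if $L(\xi,\dot\xi)\le0$ a.e.
\item If $L(\xi,\dot\xi)=0$ and $2w>x^2$ a.e., then $\xi$ is the projection of exactly one trajectory from $\rr^0$.
\end{enumerate}
Consequently, the closure of the set of states reachable from $\rr^0$ at time $T$ is $\Pi^{-1}(C_T)$, where $C_T\subset\R^2$ is compact and convex.
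\end{theorem}

This convexity cannot be seen in the Bloch ball. There, for $\rr^0$ off the axis and small $T$, the reachable set is a thin ring around the axis.

\begin{proof}
By~\eqref{eq:xw} and~\eqref{eq:branch}, each single angle gives a velocity with $L\le0$. By convexity, so does each convex combination.

Conversely, let $L\le0$ a.e. Put
\begin{equation}
\label{eq:yz}
y=-(\dot x+\Gamma x)/\omega,\qquad z=Z(\dot w+2\Gamma w),
\end{equation}
so that $y^2+z^2\le R^2=2w-x^2$. Consider the points $\rr_\pm=(x,\pm\sqrt{R^2-z^2},z)$ of the fibre over $\xi(t)$. Choose measurable weights $c_\pm$ for which the mean of their second coordinates is $y$. Then $\dot\xi$ is the mean of the velocities~\eqref{eq:xw} at $\rr_\pm$. Where $R>0$, this gives
\[
\frac{\dot R}{R}=\re\Lambda,\qquad\text{where}\quad
\Lambda=\sum_\pm c_\pm\frac{f(\rr_\pm)_\perp}{(\rr_\pm)_\perp}.
\]
Set $s_x=x$. On each component of $\{R>0\}$ set $s_\perp=Re^{i\varphi}$ with $\dot\varphi=\im\Lambda$, matching $\rr^0$ if $R(0)>0$. Then $\dot s_\perp=\Lambda s_\perp$. In other words, $\dot\sv=\sum c_\pm f_{\theta_\pm}(\sv)$, where $Q_{\theta_\pm}\sv=\rr_\pm$.

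Set $s_\perp=0$ on $\{R=0\}$. The curve $\sv$ is continuous, and its derivative is uniformly bounded on the components above, so it is Lipschitz. Almost everywhere on $\{R=0\}$ we have $y=0$ and $\dot s_\perp=0$, that is, $\dot\sv=\frac12(f_0+f_\pi)(\sv)$. This proves item 1.

Under the assumptions of item 2 one weight can be taken equal to $1$ a.e., so the lift is a trajectory. For any trajectory over $\xi$, the coordinate $y$ is given by~\eqref{eq:yz}. The equality $L=0$ and~\eqref{eq:branch} show that the same holds for $z$.

Finally, the solutions of $L\le0$ with a given initial point form a convex set. Their endpoints form the set $C_T$, and the angle $\vartheta$ supplies the whole fibre over each endpoint.
\end{proof}

\begin{remark}
The inequality $L\le0$ holds if and only if there are $y,z,c$ with
\[
\dot x=-\omega y-\Gamma x,\quad
\dot w=\gamma Mz+(\Gamma-\gamma)c-2\Gamma w,\quad
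z^2\le c,\quad x^2+y^2+c\le2w.
\]
Indeed, $\gamma Mz+(\Gamma-\gamma)c$ lies between $g(-\sqrt c)$ and $g(\sqrt c)$, so it equals $g(z')$ for some $|z'|\le\sqrt c$. Thus the relaxed qubit is exactly a linear system with two second-order cone constraints.
\end{remark}

If the magic plane does not enter the interior of the invariant ball, no closure is needed.

\begin{proposition}
\label{prop:closed}
Let $M\le\mu\le1$, $|k|\mu\le1$ and $|\rr^0|\le\mu$. Then the set of states reachable from $\rr^0$ at time $T$ equals $\Pi^{-1}(C_T)$.
\end{proposition}

We prove this in Appendix~\ref{app:closed}.

\section{Exact formula for the increment}

Let $A_\theta$ be the linear part of the affine field $f_\theta$. A \emph{costate} of a (possibly relaxed) trajectory is a nonzero solution $\ell$ of
\begin{equation}
\label{eq:adjoint}
\dot\ell=-\langle A_\theta\rangle^{\top}\ell
\end{equation}
such that $\ell\cdot J\sv\equiv0$. The last condition says that $\ell_\perp$ and $s_\perp$ are parallel. The Pontryagin function is $\HH_t(\theta)=\ell(t)\cdot f_\theta(\sv(t))$. A trajectory is an \emph{extremal} if it has a costate such that, for a.e.\ $t$, all angles in use maximize $\HH_t$.

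Let $\hat\rr$ be a trajectory with control $(\hat\Theta,\hat\vartheta)$ and with $\hat R>0$ on $(0,T)$. Any costate of it has the form
\[
\ell=p\,\ee_x+q\,\hat\sv,
\]
where $p$ and $q$ are locally Lipschitz on $(0,T)$. Define
\[
\alpha=2\Gamma q-\dot q,\qquad \beta=2\gamma q-\dot q,\qquad
N_t(\dd)=\tfrac12\alpha\,(d_x^2+d_y^2)+\tfrac12\beta\,d_z^2.
\]
We compare $\hat\rr$ with an arbitrary relaxed trajectory $\sv$ from the same initial state by means of
\[
\Delta(t)=p\,(x-\hat x)+q\,(w-\hat w).
\]

\begin{proposition}
\label{prop:increment}
In this setting, for a.e.\ $t$,
\begin{gather}
\label{eq:ab}
\alpha\hat y=-\omega p,\qquad \beta\hat z=\gamma Mq,\qquad \alpha=(1+k\hat z)\beta,\qquad\beta\ne0,\\
\label{eq:H}
\HH_t(\theta)-\HH_t(\hat\Theta(t))=-N_t(Q_\theta\hat\sv-\hat\rr),\\
\label{eq:increment}
\dot\Delta=-\big\langle N_t(Q_\theta\sv-\hat\rr)\big\rangle.
\end{gather}
If $\alpha,\beta\ge0$ a.e., then $\Delta\le0$ on $(0,T)$. If in addition $\xi(T)=\hat\xi(T)$, then $\Delta\equiv0$.
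\end{proposition}

See Appendix~\ref{app:increment} for the proof. Formula~\eqref{eq:H} shows that the PMP tests $N_t$ only on vectors in the $yz$-plane. But $x$ and $y$ relax at the same rate, so they enter $N_t$ with the same coefficient. The PMP therefore fixes the sign of~\eqref{eq:increment} for all competitors, however distant.

\section{Uniqueness of the time-optimal trajectory}

In this section and the next we assume $\Pi(\rr^0)\ne\Pi(\rr^1)$, since otherwise one impulse performs the transfer from $\rr^0$ to $\rr^1$.

\begin{lemma}
\label{lm:speed}
Let $\xi$ be the projection of a fastest relaxed trajectory. Then for a.e.\ $t$ there is no $c>1$ with $L(\xi,c\dot\xi)\le0$. If $k\le1$, then $L(\xi,\dot\xi)=0$ a.e.
\end{lemma}

\begin{proof}
If the first claim fails, convexity gives a single $c>1$ that works on a set of positive measure. Traverse $\xi$ at $c$ times its speed on this set. By Theorem~\ref{thm:convex} we obtain a faster relaxed trajectory, a contradiction.

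Let $k\le1$ and $L(\xi,\dot\xi)<0$ at some time. It suffices to show that $c\dot w+2\Gamma w\in g(\R)$ for $c$ slightly greater than $1$, since then $L(\xi,c\dot\xi)<0$ by continuity. This is clear unless $\dot w+2\Gamma w$ is the endpoint $g(z_*)$ of $g(\R)$, where $z_*=-1/k$. In that case $z_*^2<2w\le1$, so $k<-1$ and $g(\R)=(-\infty,g(z_*)]$. Also $z_*\ge M$, because $\Gamma\ge\gamma/2$. Therefore
\[
\dot w<g(z_*)-\Gamma z_*^2=\gamma z_*(M-z_*)\le0,
\]
and increasing $c$ moves the argument into $g(\R)$.
\end{proof}

\begin{proposition}
\label{prop:axis}
Every time-optimal trajectory, and every fastest relaxed trajectory, is an extremal with $R>0$ on $(0,T)$.
\end{proposition}

For amplitude damping at zero temperature this is due to~\cite{LPZ}. Appendix~\ref{app:axis} covers all parameters.

\begin{theorem}
\label{thm:unique}
If $k\le1$ and $\rr^1$ is reachable from $\rr^0$, even by a relaxed trajectory, then there is exactly one time-optimal trajectory from $\rr^0$ to $\rr^1$. If $k>1$, some pairs of states are joined by at least two time-optimal trajectories.
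\end{theorem}

\begin{proof}
Let $k\le1$. By Lemma~\ref{lm:speed} and Proposition~\ref{prop:axis}, the projection of a fastest relaxed trajectory satisfies the assumptions of item 2 of Theorem~\ref{thm:convex}. So it is the projection of exactly one trajectory, and relaxation does not shorten the minimal time.

Let $\xi_1$ and $\xi_2$ be two such projections. By Theorem~\ref{thm:convex}, $\frac12(\xi_1+\xi_2)$ is a third one. Hence $L=0$ a.e.\ on all three curves. Strict convexity of $x^2$ and $Z^2$ in~\eqref{eq:L} gives $x_1=x_2$ and $\dot w_1+2\Gamma w_1=\dot w_2+2\Gamma w_2$. The initial values agree, so $\xi_1=\xi_2$.

Now let $k>1$. Then $g$ has its minimum at $z_*=-1/k\in(-1,0)$, and $g(z_*)<0$. Take $\rr^0=\ee_z$, a small $T>0$ and $\tau\in[0,T]$, and solve
\[
\dot w=g(z_*)-2\Gamma w,\qquad
\dot x=-\Gamma x-\omega\sgn(t-\tau)\sqrt{2w-z_*^2-x^2},\qquad \xi(0)=(0,\tfrac12).
\]
The value $x(T)$ is continuous in $\tau$ and has opposite signs at $\tau=0$ and $\tau=T$. Choose $\tau$ with $x(T)=0$. The distinct curves $(x,w)$ and $(-x,w)$ have the same endpoints and satisfy $L=0$ and $R>0$, so both lift to trajectories. Both are time-optimal, because by~\eqref{eq:xw} no trajectory lowers $w$ faster.
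\end{proof}

\section{Sufficiency of the maximum principle}

Call a state $\rr$ \emph{holdable} if $L(\Pi(\rr),0)\le0$, that is, if a relaxed trajectory can keep its projection at rest. Examples are the equilibrium $M\ee_z$, the maximally mixed state, and the steady state of any constant field. A trajectory \emph{pauses} if its projection is constant on some interval.

\begin{theorem}
\label{thm:sufficient}
Let $k$ be arbitrary, and let $\rr^0$ or $\rr^1$ be holdable. A trajectory from $\rr^0$ to $\rr^1$ is time-optimal if and only if it is an extremal, does not pause, and has $R>0$ on $(0,T)$.
\end{theorem}

Thus an extremal that leaves the equilibrium and never pauses is globally optimal up to its first contact with the axis, and no further.

\begin{proof}
Necessity follows from Proposition~\ref{prop:axis}, since a pause can be replaced by an impulse.

Let $\hat\rr$ have the three properties. By~\eqref{eq:H}, $N_t\ge0$ on all chords of the fibre that start at $\hat\rr(t)$. These chords span all lines in the $yz$-plane except one. Together with~\eqref{eq:ab}, this gives $\alpha\ge0$ and $\beta>0$ a.e.

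Suppose that a faster transfer exists. Extend its projection to duration $T$ by resting at the holdable end during an interval $I$. Lift the resulting curve $\xi$ by Theorem~\ref{thm:convex}. Proposition~\ref{prop:increment} gives $\Delta\equiv0$, so $N_t(Q_\theta\sv-\hat\rr)=0$ for all angles in use. Hence every such point $Q_\theta\sv$ has $z=\hat z$, and $w\equiv\hat w$ by~\eqref{eq:xw}. Also $x=\hat x$ a.e.\ on $\{\alpha>0\}$.

At almost every point of $I$ with $\alpha=0$ we have $\hat z=-1/k\notin[0,M)$, so $\hat z(M-\hat z)\le0$. Since $\dot w=0$ there for both trajectories, \eqref{eq:xw} forces $x=\hat x=0$. Thus $\hat\xi=\xi$ on $I$, and $\hat\rr$ pauses, a contradiction.
\end{proof}

\section{Absence of traps and its threshold}

We now fix $T>0$ and maximize $F(\rr^T)$, where
\begin{equation}
\label{eq:F}
F(\rr)=\nn\cdot\rr+h(w).
\end{equation}
Here $\nn\in\R^3$, and $h$ is continuous and concave on $[0,\frac12]$. We assume that either $h\in C^2[0,\frac12]$, or $h\in C^2[0,\frac12)$ and $h'(\frac12)=-\infty$. This class contains the mean value of any observable and the purity taken with either sign. For any target $\rho^1$ it contains $-\tr(\rho-\rho^1)^2$ and the Uhlmann fidelity
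\[
\tfrac12\Big(1+\rr^1\cdot\rr+\sqrt{1-|\rr^1|^2}\sqrt{1-2w}\Big).
\]

Adding a function $v\in C_c^\infty(0,T)$ to the field replaces $(\Theta,\vartheta)$ by $(\Theta+\int_0^tv,\ \vartheta+\int_0^Tv)$. We call a control a \emph{local maximum} if, for some $m$, no such $v$ of sufficiently small $C^m$ norm increases the objective. A \emph{trap} is a local maximum that is not global. This is a weak notion of locality, so excluding these traps also excludes traps in the usual $L_1$ and $L_2$ landscapes.

Theorem~\ref{thm:convex} alone does not exclude traps. Lifting an average of two projections may require rapid switching between distant angles, and this is not a small change of the field.

\begin{theorem}
\label{thm:traps}
Let $M\le\mu\le1$.
\begin{enumerate}
\item Let $|k|\mu\le1$. For every $|\rr^0|\le\mu$, every $T>0$ and every objective~\eqref{eq:F}, the maximum is attained and every local maximum is global. Moreover, a control with zero first variation and nonpositive second variation is a global maximum, unless its trajectory stays at $M\ee_z$ on an initial interval.
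\item Let $|k|\mu>1$ and $\rr^0=\mu\ee_z$. There is an observable whose mean value has a trap for every sufficiently small $T$. This trap is a local maximum even in the norm of $L_\infty(0,T)\times\R$.
\end{enumerate}
\end{theorem}

When examining a control $(\hat\Theta,\hat\vartheta)$ we may assume $\hat\vartheta=0$, by rotating $\nn$ and shifting $\vartheta$. We write $h'$ and $h''$ for the derivatives at $\hat w(T)$. The following necessary conditions are derived in Appendix~\ref{app:second}.

\begin{proposition}
\label{prop:second}
Suppose that $h'$ is finite, the first variation vanishes and the second variation is nonpositive. Let $\ell$ solve~\eqref{eq:adjoint} with $\ell(T)=\nn+h'\hat\sv(T)$. If $\ell\equiv0$, then $h'\le0$. Otherwise $\ell$ is a costate, $\hat R>0$ on $(0,T]$, $q(T)\ge h'$, and
\begin{equation}
\label{eq:legendre}
\alpha\hat z^2+\beta\hat y^2\ge0\quad\text{a.e.}
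\end{equation}
\end{proposition}

A trajectory resting at equilibrium needs a special variation.

\begin{lemma}
\label{lm:loop}
For each $t_0>0$ there are fields $v_\varepsilon\in C_c^\infty(0,t_0)$, tending to zero in every $C^m$ as $\varepsilon\to0$, that steer $M\ee_z$ to $(1-\delta_\varepsilon)M\ee_z$ in time $t_0$, with $\delta_\varepsilon>0$ and $\delta_\varepsilon\to0$.
\end{lemma}

\begin{proof}
Let $x$ be $\varepsilon$ times a nonzero function in $C_c^\infty(0,t_0)$. Put $y=-(\dot x+\Gamma x)/\omega$ and $v_\varepsilon=(\omega x-\Gamma y-\dot y)/z$. The last equation in~\eqref{eq:bloch} becomes an equation for $z$ alone, with a smooth solution $z=M+O(\varepsilon^2)$. Remark~\ref{rm:ball} gives $z(t_0)<M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:traps}]
\emph{Item 1.} The maximum is attained by Proposition~\ref{prop:closed}. Consider a local maximum. Let $[0,t_0]$ be the longest initial interval on which $\hat\rr=M\ee_z$ a.e., with $t_0=0$ if there is none. If $t_0>0$, both $\hat\sv$ and $Q_{\hat\Theta}$ are constant on it. Adding $v_\varepsilon$ from Lemma~\ref{lm:loop} then has the same effect on the final state as multiplying $\hat\sv(t_0)$ by $1-\delta_\varepsilon$.

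If $h'=-\infty$, the final state is pure, so $t_0=T$ by Remark~\ref{rm:ball}. Then $v_\varepsilon$ changes $\nn\cdot\rr^T$ by $O(\delta_\varepsilon)$, while the gain in $h$ divided by $\delta_\varepsilon$ tends to $+\infty$. This is impossible. So $h'$ is finite and Proposition~\ref{prop:second} applies.

Suppose $\ell\not\equiv0$. We claim that $\alpha,\beta\ge0$ a.e. By~\eqref{eq:ab}, inequality~\eqref{eq:legendre} reads
\[
\beta\,\big[\hat y^2+(1+k\hat z)\hat z^2\big]\ge0.
\]
For $t>t_0$, Remark~\ref{rm:ball} gives $|\hat z|<\mu$, hence $1+k\hat z>0$. As $\hat R>0$, the bracket is positive, and the claim holds on $(t_0,T)$.

If $t_0>0$, then on $[0,t_0]$ relations~\eqref{eq:ab} give $p=0$, $\beta=\gamma q$ and $\alpha=(1+kM)\beta$. Since $\ell\ne0$, the function $q$ keeps its sign there. Adding $v_\varepsilon$ changes the objective by
\[
-\delta_\varepsilon\,\ell(t_0)\cdot\hat\sv(t_0)+o(\delta_\varepsilon)=-\delta_\varepsilon\,q(t_0)M^2+o(\delta_\varepsilon).
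\]
Hence $q>0$, which proves the claim.

Now let $\rr^T$ be the final state of any control, and put $\dd=\rr^T-\hat\sv(T)$. Since $\hat R(T)>0$, the functions $p,q$ are continuous at $T$, and Proposition~\ref{prop:increment} gives $\Delta(T)\le0$. At time $T$ we have
\[
\nn=p\,\ee_x+(q-h')\hat\sv,\qquad \hat\sv\cdot\dd=w-\hat w-\tfrac12|\dd|^2.
\]
By concavity of $h$,
\[
F(\rr^T)-F(\hat\sv(T))\le\nn\cdot\dd+h'\,(w-\hat w)=\Delta(T)-\tfrac12\big(q(T)-h'\big)|\dd|^2\le0.
\]
If $\ell\equiv0$, the same computation applies with $p=q=0$. So the maximum is global. When $t_0=0$, we used only the first two variations.

\medskip
\emph{Item 2.} Take $F=\varepsilon x+z$. Maximizing over $\vartheta$ leaves the functional $\mathcal I(\Theta)=\varepsilon x(T)+R(T)$. By~\eqref{eq:xw}, the rate of change of $\varepsilon x+R$ at $\sv=\mu\ee_z$ under the angle $\theta$ is
\[
G(\theta)=\varepsilon\omega\mu\sin\theta+\gamma M\big(\cos\theta+\tfrac12k\mu\cos^2\theta\big)-\Gamma\mu.
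\]
First let $\varepsilon=0$. If $k\mu>1$, then $G$ has nondegenerate local maxima of different heights at $0$ and $\pi$. If $k\mu<-1$, it has two nondegenerate maxima with $\cos\theta=-1/(k\mu)$ and opposite sines. In both cases we can fix a small $\varepsilon>0$ such that $G$ has a nondegenerate local maximum $\theta_*$ with $G(\theta_*)<\max G$.

For small $T$, the curve $\sv$ stays within $O(T)$ of $\mu\ee_z$, where $R$ is smooth, and the propagator of the linearized equation is $O(T)$-close to the identity. Hence, uniformly in $\Theta$,
\begin{gather*}
\mathcal I(\Theta)=\mu+\int_0^TG(\Theta)\,dt+O(T^2),\qquad
d\mathcal I(\Theta)[\eta]=\int_0^T\big(G'(\Theta)+O(T)\big)\eta\,dt,\\
d^2\mathcal I(\Theta)[\eta,\eta]=\int_0^T\big(G''(\Theta)+O(T)\big)\eta^2\,dt+O\big(\|\eta\|_{L_1}^2\big).
\end{gather*}
Choose $a,c>0$ with $G''\le-c$ on $[\theta_*-a,\theta_*+a]$. Since $\|\eta\|_{L_1}^2\le T\|\eta\|_{L_2}^2$, for small $T$ the functional $\mathcal I$ is concave on $\{\|\Theta-\theta_*\|_\infty\le a\}$. This set is closed, bounded and convex in $L_2$, and $\mathcal I$ is $L_2$-continuous. So $\mathcal I$ attains its maximum on it at some $\hat\Theta$.

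Moving $\hat\Theta$ towards $\theta_*$ on an arbitrary measurable set cannot increase $\mathcal I$. Therefore, a.e.,
\[
c\,|\hat\Theta-\theta_*|^2\le G'(\hat\Theta)(\theta_*-\hat\Theta)\le O(T)\,|\hat\Theta-\theta_*|.
\]
Thus $\|\hat\Theta-\theta_*\|_\infty=O(T)<a$, and $\hat\Theta$ with the best final angle is a local maximum in $L_\infty\times\R$. Its value is $\mu+TG(\theta_*)+O(T^2)$, whereas a constant angle achieves $\mu+T\max G+O(T^2)$.
\end{proof}

\begin{remark}
For $T_2<\frac23T_1$, that is, for $kM>1$, one trap is explicit. Start at equilibrium and maximize the inversion $-z$. A $\pi$-pulse at $t=T$ gives the value $M$. A $\pi$-pulse at $t=0$ gives less, but it is a local maximum whenever
\[
T<\frac1\gamma\ln\frac{2kM}{kM+1}.
\]
Indeed, this trajectory and all nearby ones stay in $\{z<-1/k\}$, where $g$ decreases. There $g(z)\le g(-|\rr|)$, so $\frac{d}{dt}|\rr|\le-\gamma(M+|\rr|)$, with equality for free relaxation along the negative $z$-axis. For the initial state $-M\ee_z$ the same trap is the field $u\equiv0$. So the traps are not an artefact of allowing impulses.
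\end{remark}

\appendix

\section{Proof of Proposition~\ref{prop:closed}}
\label{app:closed}

Let $(x,w)$ be the projection of a relaxed trajectory. Define $y,z$ by~\eqref{eq:yz}, and put $b=2w-x^2-y^2$, so that $z^2\le b\le\mu^2$. We keep $x$ and raise $w$ to $w+D$ so as to reach equality in $L\le0$. Consider the two equations
\begin{equation}
\label{eq:D}
\dot D+2\Gamma D=g\big(\pm\min\{\mu,\sqrt{b+2D}\}\big)-g(z).
\end{equation}
Since $g$ increases on $[-\mu,\mu]$, for $D\ge0$ the right-hand side is nonnegative for the upper sign and nonpositive for the lower sign.

Solve the upper equation with $D(0)=\varepsilon$ and the lower one with $D(T)=\varepsilon$. These solutions are positive on $[0,T]$, monotone in $\varepsilon$ and uniformly Lipschitz. As $\varepsilon\downarrow0$ they converge to solutions $D_\pm\ge0$ with $D_+(0)=D_-(T)=0$.

On the set $E=\{R=0\}$ we have $b=z=0$ a.e. There the right-hand side of~\eqref{eq:D} has modulus at least a constant times $\sqrt D$. Integrating the derivative of $e^{\Gamma t}\sqrt D$ before passing to the limit, we obtain, for some $c>0$,
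\[
\sqrt{D_+(t)}\ge c\,|E\cap[0,t]|,\qquad \sqrt{D_-(t)}\ge c\,|E\cap[t,T]|.
\]
So $D_\pm>0$ a.e.\ on $E$.

Choose $\tau$ with $D_+(\tau)=D_-(\tau)$. Let $D=D_+$ before $\tau$ and $D=D_-$ after it, and put $\tilde w=w+D$. Then $\dot{\tilde w}+2\Gamma\tilde w\le g(\mu)\le\Gamma\mu^2$. Hence $b+2D\le2\tilde w\le\mu^2$, and the truncation in~\eqref{eq:D} is inactive. The curve $(x,\tilde w)$ has the same endpoints as $(x,w)$. It satisfies $L=0$ and $2\tilde w-x^2=R^2+2D>0$ a.e., so it lifts to a trajectory by Theorem~\ref{thm:convex}.\qed

\section{Proof of Proposition~\ref{prop:increment}}
\label{app:increment}

Along any relaxed trajectory, $\frac{d}{dt}(px+qw)=\langle K_t(Q_\theta\sv)\rangle$, where
\[
K_t(\rr)=\dot p\,x+\tfrac12\dot q\,|\rr|^2+(p\,\ee_x+q\,\rr)\cdot f(\rr)
=(\dot p-\Gamma p)x-\omega py+\gamma Mqz-N_t(\rr).
\]
By the adjoint equation,
\[
\nabla K_t(\hat\rr)=\dot p\,\ee_x+\dot q\,\hat\rr+qf(\hat\rr)+A_0^\top(p\,\ee_x+q\,\hat\rr)
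=Q_{\hat\Theta}\big(\dot\ell+A_{\hat\Theta}^\top\ell\big)=0.
\]
As $K_t$ is quadratic, $K_t(\rr)-K_t(\hat\rr)=-N_t(\rr-\hat\rr)$ for all $\rr$. This gives~\eqref{eq:increment}. It also gives~\eqref{eq:H}, because $K_t(Q_\theta\hat\sv)-\HH_t(\theta)$ does not depend on $\theta$.

The $y$ and $z$ components of $\nabla K_t(\hat\rr)=0$ are the first two relations in~\eqref{eq:ab}. The third follows from $\alpha-\beta=k\gamma Mq$. If $\beta=0$, these three relations give $p=q=0$, contrary to $\ell\ne0$.

Now let $\alpha,\beta\ge0$, so that $\Delta$ is nonincreasing. The endpoints need care, since $q$ may blow up on the axis. We have $\beta\ge\gamma M|q|/\hat R$, and $|q|\hat R=|\ell_\perp|$ is bounded. Hence $\tilde q=e^{-2\gamma t}q$ satisfies $\dot{\tilde q}\le-c\tilde q^2$ for some $c>0$. Integrate $\frac{d}{dt}(1/\tilde q)\ge c$ backwards from a point where $\tilde q>0$, and forwards from a point where $\tilde q<0$. This yields
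\[
-\frac{C}{T-t}\le q(t)\le\frac Ct.
\]
Since
\[
\Delta=\ell\cdot(\sv-\hat\sv)+\tfrac12q\,|\sv-\hat\sv|^2
\]
and $|\sv-\hat\sv|=O(t)$, we get $\limsup_{t\to0}\Delta\le0$. Thus $\Delta\le0$.

If $\xi(T)=\hat\xi(T)$, choose a rotation $Q$ about the axis with $Q\sv(T)=\hat\sv(T)$. The last formula also holds with $Q\sv$ in place of $\sv$, and $|Q\sv-\hat\sv|=O(T-t)$. So $\liminf_{t\to T}\Delta\ge0$, and $\Delta\equiv0$.\qed

\section{Proof of Proposition~\ref{prop:axis}}
\label{app:axis}

The next lemma plays the role of the blow-up analysis in~\cite[Appendix A]{LPZ}. It does not use the maximum condition.

\begin{lemma}
\label{lm:axis}
Let a relaxed trajectory have a costate $\ell$, and let $R(\tau)=0$. Then $\ell_\perp(\tau)\ne0$, or $R\equiv0$ near $\tau$. For a non-relaxed trajectory the first alternative holds.
\end{lemma}

\begin{proof}
Suppose $\ell_\perp(\tau)=0$. Then $\ell_x(\tau)\ne0$, so the Lipschitz function $\chi=\omega\ell_x/(\omega x+i\gamma M)$ is not real near $\tau$. The adjoint equation gives $\dot\ell_\perp=\langle e^{-i\theta}\rangle\omega\ell_x+O(|\ell_\perp|)$. By~\eqref{eq:sperp}, the function $\psi=\ell_\perp-\chi s_\perp$ satisfies $\dot\psi=O(R+|\ell_\perp|)$. On the other hand,
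\[
0=\im(\ell_\perp\bar s_\perp)=R^2\im\chi+\im(\psi\bar s_\perp).
\]
So $R=O(|\psi|)$, and then $|\ell_\perp|=O(|\psi|)$. Since $\psi(\tau)=0$, Gronwall's inequality gives $\psi\equiv0$ and $R\equiv0$ near $\tau$. A non-relaxed trajectory cannot stay on the axis.
\end{proof}

Consider a trajectory that is fastest in its class, relaxed or not. Apply the PMP~\cite[Chapter 12]{AS} to the equation for $\sv$, with the fibre of $\rr^1$ as the target. It gives a nonzero solution of~\eqref{eq:adjoint} with $\ell(T)\cdot J\sv(T)=0$ such that the angles in use maximize $\HH_t$. Since $\frac{d}{dt}(\ell\cdot J\sv)=-\langle\HH_t'(\theta)\rangle=0$, the trajectory is an extremal.

We next exclude $R\equiv0$ on an interval $[a,b]$, which could happen only in the relaxed case. On such an interval $\dot x=-\Gamma x$. Replace $w$ there by $\frac12(x^2+\tilde R^2)$, where $\tilde R=\varepsilon(t-a)(b-t)$. The argument of $Z$ becomes $\tilde R(\dot{\tilde R}+\Gamma\tilde R)=O(\varepsilon\tilde R)$. For small $\varepsilon$ it is interior to $g(\R)$, and
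\[
L=O(\varepsilon^2\tilde R^2)-\tilde R^2<0\quad\text{on }(a,b).
\]
The new curve has the same endpoints and duration, which contradicts the first claim of Lemma~\ref{lm:speed}.

We finish with the reflection argument of~\cite{LPZ}. Let $R(\tau)=0$ with $0<\tau<T$. By Lemma~\ref{lm:axis}, $\ell_\perp(\tau)\ne0$. Hence
\[
\HH_\tau(\theta)=-\Gamma x\ell_x+\re\big(\bar\ell_\perp e^{-i\theta}(\omega x+i\gamma M)\big)
\]
has a unique maximizer modulo $2\pi$, and the maximizers of $\HH_t$ tend to it as $t\to\tau$. By~\eqref{eq:sperp}, $s_\perp$ has a nonzero derivative at $\tau$. Now shift all angles by $\pi$ on $[\tau,T]$. This changes the sign of $s_\perp$ there and preserves the projection, so the new control is optimal as well. But the new function $s_\perp$ is not differentiable at $\tau$, a contradiction.\qed

\section{Proof of Proposition~\ref{prop:second}}
\label{app:second}

After $v$ is added to the field, the final state is the value at $T$ of the solution of
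\[
\dot\sv=f_{\hat\Theta(t)}(\sv)+vJ\sv,\qquad\sv(0)=\rr^0.
\]
Let $U(t,t')$ be the propagator of $A=A_{\hat\Theta(t)}$, and put $\dd(t)=U(T,t)J\hat\sv(t)$. The Dyson expansion shows that the first variation is $\int(\ell\cdot J\hat\sv)\,v\,dt$. Hence $\ell\cdot J\hat\sv\equiv0$. The second variation is $\iint B(t,t')v(t)v(t')\,dt\,dt'$, where $B$ is symmetric and, for $t'\le t$,
\[
B(t,t')=\ell(t)\cdot JU(t,t')J\hat\sv(t')+h'\,\dd(t)\cdot\dd(t')
+h''\,\big(\hat\sv(T)\cdot\dd(t)\big)\big(\hat\sv(T)\cdot\dd(t')\big).
\]
The kernel $B$ is continuous on $[0,T]^2$. Approximating point masses by smooth functions, we see that every matrix $\big(B(t_i,t_j)\big)$ is negative semidefinite.

Let $\ell\equiv0$. As $t\to T$, both $\dd(t)-J\hat\sv(t)$ and $\hat\sv(T)\cdot\dd(t)$ are $O\big((T-t)\hat R(t)\big)$. So $B(t,t)=(h'+o(1))\hat R(t)^2$. Since $\hat R>0$ a.e., we get $h'\le0$.

Let $\ell\not\equiv0$, and suppose $\hat R(\tau)=0$ for some $\tau\in(0,T]$. Then $\dd(\tau)=0$ and $B(\tau,\tau)=0$. Semidefiniteness forces $B(\tau,t)=0$ for all $t$. But $\ell_\perp$ and $\hat s_\perp$ are parallel, so as $t\uparrow\tau$,
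\[
|B(\tau,t)|=\big|\ell(t)\cdot J^2\hat\sv(t)\big|+O\big((\tau-t)\hat R(t)\big)=\big(|\ell_\perp(\tau)|+o(1)\big)\hat R(t).
\]
This contradicts Lemma~\ref{lm:axis}. Hence $\hat R>0$ on $(0,T]$. Next, $B(T,T)=(h'-q(T))\hat R(T)^2\le0$ gives $q(T)\ge h'$.

It remains to prove~\eqref{eq:legendre}. The first term of $B$ equals $\mathbf a(t)\cdot\mathbf c(t')$, where
\[
\mathbf a(t)=U(t,0)^\top J^\top\ell(t),\qquad \mathbf c(t)=U(0,t)J\hat\sv(t).
\]
Since $\dd$ is Lipschitz, the other two terms contribute $O((t-t')^2)$ to the nonpositive quantity
\[
B(t,t)+B(t',t')-2B(t,t').
\]
Divide it by $t-t'$ and let $t'\uparrow t$. For a.e.\ $t$ we obtain
\[
0\ge\mathbf a\cdot\dot{\mathbf c}-\dot{\mathbf a}\cdot\mathbf c
=\ell\cdot\big(J^2f_{\hat\Theta}(\hat\sv)-2JAJ\hat\sv+AJ^2\hat\sv\big)=\HH_t''(\hat\Theta(t)).
\]
By~\eqref{eq:H}, the right-hand side equals $-2N_t(J\hat\rr)=-(\alpha\hat z^2+\beta\hat y^2)$.\qed

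\end{document}
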